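\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Almost Periodic Drifts under an Unknown Noise]{Identification and Efficient Estimation of Stable Almost Periodic Drifts under an Unknown Stationary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a differential equation with a Lipschitz, exponentially stable, almost periodic drift, driven by an additive noise with stationary increments whose law is unknown. Assume that the true noise has full support and satisfies an innovation condition, as the fractional Brownian motion does. We show that, whatever the competing noise, the law of the solution determines the drift among stable drifts, up to the functions of an explicit autonomous factor of the equation. For known frequencies, we estimate it consistently over compact classes, with no model for the noise. When the drift is Lipschitz in time and affine in an identifiable parameter, we compute the semiparametric information at the fractional Brownian motion ($H\ge 1/2$, or any $H$ in the periodic case), and we construct a computable estimator which attains it.
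\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Solutions to stochastic differential equations with almost periodic coefficients have long been described through their distributions (see Da Prato and Tudor \cite{DT95}). The notion of $\theta$-almost periodicity, due to Zhang and Zheng \cite{ZZ19} and Raynaud de Fitte \cite{RF20}, retains more information, because it compares the responses of the translated equations to one and the same path of the noise. Marie and Raynaud de Fitte \cite{MRF20} established it for semilinear equations driven by a fractional Brownian motion (fBm) $B$ of Hurst index $H>1/2$. They deduced the consistency of a least squares estimator of $\vartheta$ in
\begin{equation}\label{eq:MRF}
dX(t)=-\vartheta(X(t)-b_0(t,X(t)))dt+\sigma(t)dB(t)\ ;\ t\in\R.
\end{equation}
That estimator contains a Skorokhod integral, which cannot be evaluated from the observed path, and no rate is given.

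Much is known about drift estimation when the law of the noise is specified. See Kleptsyna and Le Breton \cite{KB02} and Tudor and Viens \cite{TV07} on the likelihood, Hu et al.~\cite{HNZ19} and Marie \cite{Marie23} on least squares, Liu et al.~\cite{LNT19} on local asymptotic normality, Dehling et al.~\cite{DFW17} on periodic means, and the survey \cite{ABP26}. Dieball et al.~\cite{DRLW26} use lagged instruments within a model of correlated noise. For autonomous equations, some knowledge of the noise cannot be avoided. Indeed, if $X$ is stationary, then $X(t)-\int_0^t\beta(X(s))ds$ has stationary increments for \emph{every} drift $\beta$.

This paper shows that an almost periodic dependence on time can replace this knowledge. We observe on $[0,T]$ one path of the solution to
\begin{equation}\label{eq:main}
dX(t)=b(t,X(t))dt+dZ(t)\ ;\ t\in\R,
\end{equation}
in $\R^d$. The drift $b$ is Lipschitz in $x$, exponentially stable, and almost periodic in $t$ with frequencies in a known countable group. The statistician only knows that $Z$ is a continuous process with stationary, weakly mixing increments and a second moment. These assumptions are made precise in Section \ref{sec:prelim}.

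In Section \ref{sec:ident}, we solve the identification problem when the true noise has full support and satisfies an innovation condition. For $d=1$, this covers every nonzero, purely nondeterministic, centered Gaussian noise. The competing noise is arbitrary. Theorem \ref{thm:ident} describes all the stable drifts which are compatible with the law of $X$. For $d=1$ it is a dichotomy: either $b(t,x)=\gamma(x-m(t))+m'(t)$, so that the equation is autonomous in a moving frame, or $b$ is determined up to an additive constant. In particular, for a smooth $\sigma$ bounded away from $0$, the parameter of Equation \eqref{eq:MRF} is identifiable under an unknown noise if and only if this equation is not autonomous.

In Section \ref{sec:cons}, we estimate $b$, within a compact class, by making the residuals as stationary as possible. For every noise, the estimator converges to the set of compatible drifts (Theorem \ref{thm:cons}).

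Section \ref{sec:eff} deals with drifts $a+f\vartheta$ which are Lipschitz in time, where $\vartheta\in\R^p$ is identifiable. We construct an estimator which uses only pathwise integrals and no information on the noise. Suppose that the noise happens to be an fBm, with $H\ge1/2$, or with any $H\in\,]0,1[$ if the coefficients are periodic. Theorem \ref{thm:eff} shows that
\[
\sqrt T(\widehat\vartheta_T-\vartheta)\Longrightarrow\mathcal N(0,\I^{-1})
\quad\textrm{with}\quad
\I=\sum_{\lambda\ne0}\E(q_\lambda^*q_\lambda),
\]
that the limit is unchanged under a large class of local non-Gaussian perturbations of the noise, and that no estimator has a smaller local minimax risk. The $q_\lambda$ are the Bohr--Fourier coefficients of the $\theta$-translation of a fractional derivative of $f(\cdot,X)$. Thus the efficient information is a Parseval sum deprived of its zero frequency. Its very definition requires $\theta$-almost periodicity. Outside the fBm and these perturbations, we prove consistency but no rate.

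Several ideas come from other fields. Periodic inputs are a classical way to dispense with a noise model in linear system identification (Pintelon and Schoukens \cite{PS12}). Identification through the invariance of the law of a residual appears in static econometric models (Brown \cite{Brown83}, Brown and Wegkamp \cite{BW02}, Matzkin \cite{Matzkin08}), and nonstationarity plays a similar part in source separation (Hyv\"arinen and Morioka \cite{HM16}). Our statistics resemble tests of cyclostationarity \cite{DG94}. They combine the generalized method of moments \cite{Hansen82}, empirical characteristic functions \cite{FM81}, a regularized weight matrix \cite{CF00}, and band-limited filters which remove long memory \cite{MST99}. To our knowledge, the identification theorem, the information bound and its attainment are new, even when the true noise is a Brownian motion and the drift is periodic.

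\medskip\noindent
\textbf{Notations and basic properties:}
\begin{enumerate}
\item The (conjugate) transpose of $A$ is $A^*$, and $\|\cdot\|_q$ is the norm of $\LL^q(\Omega,\PP)$. For a path $x$, $x(s,t):=x(t)-x(s)$. The constant $C$ may change from line to line, and never depends on $T$ or on the indices $j$, $k$ used below.
\item $\Omega$ is the separable Banach space of continuous $\omega:\R\to\R^d$ such that $\omega(0)=0$ and $\omega(t)=o(t^2)$ as $|t|\to\infty$, with norm $\|\omega\|_\Omega:=\sup_t|\omega(t)|/(1+t^2)$. The Wiener shift $\theta_t\omega:=\omega(t+\cdot)-\omega(t)$ satisfies $\|\theta_t\omega\|_\Omega\le3(1+t^2)\|\omega\|_\Omega$. Moreover,
\begin{equation}\label{eq:prim}
\Big\|\int_0^\cdot v(r)dr\Big\|_\Omega\le\int_\R\frac{|v(r)|}{1+r^2}dr,
\end{equation}
and this primitive belongs to $\Omega$ when the right-hand side is finite.
\item $Z$ is the canonical process on $\Omega$, and $\F_t$ is the completed $\sigma$-algebra generated by its increments before time $t$.
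\item For a Schwartz function $h:\R\to\R^d$, we set $h^t:=h(\cdot-t)$, $\widehat h(\nu):=\int e^{-i\nu s}h(s)ds$, $\langle h,x\rangle:=\int h^*x$ and $x[h]:=\int h^*dx=-\langle h',x\rangle$. So $Z[h]\circ\theta_t=Z[h^t]$. The integral $\int_0^Th^*dx$ is also defined by integration by parts.
\item $\mathcal S_0$ is the space of those $h$ for which $\widehat h\in C_c^\infty(\R\setminus\{0\})$, with the corresponding topology. We fix a smooth, even, compactly supported $\varrho:\R\to[0,1]$, equal to $1$ near $0$. For any Schwartz function $h$, $h_{(n)}\in\mathcal S_0$ has Fourier transform $\widehat h(\nu)(\varrho(\nu/n)-\varrho(n\nu))$.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

This section defines the model and collects the properties of its solution.

\subsection{Stable almost periodic drifts}

Let $\Lambda\ne\{0\}$ be a countable subgroup of $\R$. Let $G$ be its compact dual group, with Haar probability $dg$ and characters $e_\lambda$, $\lambda\in\Lambda$. Each $t\in\R$ defines an element of $G$, still denoted by $t$, through $e_\lambda(t)=e^{i\lambda t}$. These elements are dense. The Bohr almost periodic functions with frequencies in $\Lambda$ are exactly the restrictions to $\R$ of the continuous functions on $G$. The periodic case is the one where $\Lambda$ is cyclic.

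Let $\mathcal A$ be the space of continuous maps $\varphi:G\times\R^d\to\R^d$ which are Lipschitz in $x$, uniformly in $g$.

\begin{definition}\label{def:stable}
A drift $b\in\mathcal A$ is \emph{stable} if there exist $\mathfrak c,\mathfrak m>0$ such that, for all $g\in G$, $s<t$, and all continuous paths $x_1,x_2$ whose difference $D:=x_1-x_2$ is $C^1$,
\begin{multline}\label{eq:stable}
|D(t)|\le\mathfrak ce^{-\mathfrak m(t-s)}|D(s)|\\
+\mathfrak c\int_s^te^{-\mathfrak m(t-r)}|D'(r)-b(g+r,x_1(r))+b(g+r,x_2(r))|dr.
\end{multline}
\end{definition}

\begin{remark}\label{rem:sigma}
A drift is stable if $(x-y)^*(b(g,x)-b(g,y))\le-\mathfrak m|x-y|^2$. By Gronwall's lemma, so are the drifts $Ax+b_1(g,x)$ of \cite{MRF20}, for which $|e^{At}|\le\mathfrak c_Se^{-\mathfrak m_St}$ on $\R_+$ and $\mathfrak c_S\,\mathrm{Lip}(b_1)<\mathfrak m_S$. A known coefficient $\sigma(t)$ in front of the noise is also covered when $\sigma$, $\sigma^{-1}$ and $\sigma'$ are almost periodic with frequencies in $\Lambda$. Indeed, $\sigma^{-1}X$ solves \eqref{eq:main} with the drift $\sigma^{-1}(b(t,\sigma x)-\sigma'x)$, and this change of variable preserves \eqref{eq:stable}, up to the value of $\mathfrak c$.
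\end{remark}

The first part of the next proposition is a pathwise form of \cite[Theorem 3.3]{MRF20}.

\begin{proposition}\label{prop:sol}
Let $b$ be stable.
\begin{enumerate}
\item For all $g\in G$ and $\omega\in\Omega$, the equation $dx=b(g+t,x)dt+d\omega$ has a unique solution $X^g(\cdot,\omega)$ with polynomial growth on $\R$. It has the form $X^g(t,\omega)=\xi(g+t,\theta_t\omega)$, where $\xi$ is continuous, depends on $\omega$ only through $\omega_{|\R_-}$, and
\[
|\xi(g,\omega)|\le C(1+\|\omega\|_\Omega),\quad
|\xi(g,\omega)-\xi(g,\widetilde\omega)|\le C\|\omega-\widetilde\omega\|_\Omega.
\]
Here $C$ depends only on $\mathfrak c$, $\mathfrak m$, $\mathrm{Lip}(b)$ and $\sup_g|b(g,0)|$.
\item For all $\omega\in\Omega$ and $y\in\R^d$, there are $\omega_n\in\Omega$ such that $\xi(g,\omega_n)\to\xi(g,\omega)+y$ for every $g\in G$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $O(t):=-\int_{-\infty}^0e^r\theta_t\omega(r)dr$. Then $dO=-Odt+d\omega$ and $|O(t)|\le C\|\theta_t\omega\|_\Omega$. Let $x_s$ be the solution starting from $O(s)$ at time $s$. By \eqref{eq:stable},
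\[
|x_s(t)-O(t)|\le C\int_{-\infty}^te^{-\mathfrak m(t-r)}(1+|O(r)|)dr\le C(1+\|\theta_t\omega\|_\Omega).
\]
By \eqref{eq:stable} again, two solutions approach each other exponentially fast. So $x_s$ converges as $s\to-\infty$, and the limit is the only solution with polynomial growth. Uniqueness gives the formula for $X^g$, with $\xi(g,\omega):=X^g(0,\omega)$.

For the Lipschitz bound, apply \eqref{eq:stable} with $s\to-\infty$ to $X^g(\cdot,\omega)$ and $X^g(\cdot,\widetilde\omega)+O-\widetilde O$, where $\widetilde O$ is built from $\widetilde\omega$. The last factor of the integrand is at most $C|O-\widetilde O|$. For the continuity in $g$, apply \eqref{eq:stable} to $X^g$ and $X^{g'}$ and use dominated convergence.

For (2), add to $\omega$ the path which equals $-y$ before $-1/n$, equals $0$ after $0$, and is affine in between. The value $X^g(-1/n)$ is unchanged, and the integral of the drift over $[-1/n,0]$ is $O(1/n)$.
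\end{proof}

\subsection{Noises and mean values}

\begin{definition}
A \emph{noise} is a $\theta$-invariant probability $\PP$ on $\Omega$ such that $\E(\|Z\|_\Omega^2)<\infty$, and which is weakly mixing: the only eigenfunctions of $\theta$ in $\LL^2$ are the constants.
\end{definition}

The solution to Equation \eqref{eq:main} is $X:=X^0$. Its translation in the sense of \cite{RF20,MRF20} is
\[
\mathfrak T_\tau X(t,\omega):=X(t+\tau,\theta_{-\tau}\omega)=X^\tau(t,\omega),
\]
so $X$ is $\theta$-almost periodic in square mean under every noise. A noise need not be centered. Hence a constant can always be moved from the drift to the noise.

The following mean value theorem is stated for the fBm in \cite[Lemma 4.7]{MRF20}.

\begin{lemma}\label{lem:mean}
For every noise and every continuous map $y:G\to\LL^1$,
\[
\frac1T\int_0^Ty(t)\circ\theta_t\,dt\xrightarrow[T\to\pm\infty]{\LL^1}\int_G\E(y(g))dg.
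\]
\end{lemma}

\begin{proof}
Finite sums of terms $e_\lambda(g)\Phi$, with $\Phi\in\LL^2$, are dense in $C^0(G,\LL^1)$. For such a term, von Neumann's theorem shows that the limit is the projection of $\Phi$ on an eigenspace of $\theta$. It is $0$ if $\lambda\ne0$, and $\E(\Phi)$ if $\lambda=0$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $U$ be a continuous process such that $\E|U(s)|$ is locally bounded and $U(s)/s\to\mu\in\R^d$ in $\LL^1$ as $|s|\to\infty$. For every Schwartz function $h$ and $t\in\R$,
\[
U[h_{(n)}^t]\xrightarrow[n\to\infty]{\LL^1}U[h^t]-\mu^*\int_\R h(s)ds.
\]
\end{lemma}

\begin{proof}
Write $h_{(n)}=h_n^+-h_n^-$, according to the two terms of its Fourier transform. The function $h_n^+$ tends to $h$ in the Schwartz space. The function $h_n^-$ has the same integral as $h$, and $|(h_n^-)'(s)|\le Cn^{-2}(1+|s|/n)^{-3}$. So
\[
\Big\|U[(h_n^-)^t]-\mu^*\!\int h\Big\|_1\le C\int_\R\frac{\E|U(t+nx)-(t+nx)\mu|}{n(1+|x|)^3}dx,
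\]
which tends to $0$ by dominated convergence.
\end{proof}

\section{Identifiability of the drift in Equation \eqref{eq:main}}\label{sec:ident}

Throughout this section, $b$ is stable. Let $x_b(g):=\xi(g,0)$, so that $t\mapsto x_b(t)$ is the almost periodic solution to the noiseless equation $x'=b(t,x)$. In the frame which moves with $x_b$, the drift becomes
\[
b^\circ(g,y):=b(g,x_b(g)+y)-b(g,x_b(g)).
\]

\begin{definition}
An orthogonal projection $\Pi$ of $\R^d$ is an \emph{autonomous factor} of $b$ if $\Pi b^\circ(g,y)=\gamma(\Pi y)$ for some function $\gamma$ which does not depend on $g$.
\end{definition}

\begin{lemma}\label{lem:factor}
There is an autonomous factor $\Pi_b$ whose kernel is contained in the kernels of all the others. For $\varphi\in\mathcal A$, the following are equivalent:
\begin{enumerate}
\item For every $\omega\in\Omega$, $\varphi(g,\xi(g,\omega))$ does not depend on $g$.
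\item There is a function $\gamma$ such that $\varphi(g,x)=\gamma(\Pi_b(x-x_b(g)))$ for all $g$ and $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\xi^\circ(g,\omega):=\xi(g,\omega)-x_b(g)$. Let $V$ be the linear span of all the vectors $D_{g,g'}(\omega):=\xi^\circ(g,\omega)-\xi^\circ(g',\omega)$, and let $\Pi_b$ be the orthogonal projection with kernel $V$. Clearly (2) implies (1).

Assume (1) and set $\varphi_g(y):=\varphi(g,x_b(g)+y)$. By Proposition \ref{prop:sol}.(2),
\[
\varphi_g(\xi^\circ(g,\omega)+y)=\varphi_{g'}(\xi^\circ(g',\omega)+y)\ ;\ \forall g,g',\omega,y.
\]
Taking $\omega=0$ shows that $\varphi_g=\varphi_0$. So each $D_{g,g'}(\omega)$ is a period of $\varphi_0$. The periods form a closed subgroup of $\R^d$, whose identity component is a linear subspace. This subspace contains $D_{g,g'}(\Omega)$, which is connected and contains $0$. So it contains $V$, and (2) holds.

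The path $Y^g(t):=\xi^\circ(g+t,\theta_t\omega)$ solves $dY=b^\circ(g+t,Y)dt+d\omega$, and $\Pi_bY^g$ does not depend on $g$. Differentiating $\Pi_b(Y^g-\omega)$ at $0$, we see that $\varphi(g,x):=\Pi_bb^\circ(g,x-x_b(g))$ satisfies (1). By (2), $\Pi_b$ is an autonomous factor.

Let $\Pi$ be another one. Let $Y$ solve the same equation as $Y^g$ on $[s,\infty[$, with $Y(s)=Y^{g'}(s)$. The paths $\Pi Y$ and $\Pi Y^{g'}$ solve the same Lipschitz equation $dU=\gamma(U)dt+\Pi d\omega$, so they coincide. By stability, $Y(0)\to Y^g(0)$ as $s\to-\infty$. Therefore $\Pi D_{g,g'}(\omega)=0$, and $V\subset\ker\Pi$.
\end{proof}

Let $\mathcal K_b$ be the space of the functions $\varphi$ described in Lemma \ref{lem:factor}. It is reduced to the constants exactly when $\Pi_b=0$. We now state the assumption on the true noise. It says that short-term prediction errors are asymptotically linear in an innovation martingale which generates the noise.

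\begin{assumption}\label{ass:noise}
The noise $\PP$ satisfies the three following conditions:
\begin{enumerate}
\item Its support is $\Omega$.
\item There is a square integrable $\R^d$-valued process $M$, which generates the Borel $\sigma$-algebra up to null sets, such that for all $s<t$, the increment $M(s,t)=M(t-s)\circ\theta_s$ is $\F_t$-measurable and $\E(M(s,t)|\F_s)=0$.
\item There is a real function $\psi$ on $]0,1[$ such that $0<\kappa(\varepsilon):=(\int_0^\varepsilon\psi^2)^{1/2}<\infty$ for all $\varepsilon\in\,]0,1[$ and, as $\varepsilon\downarrow0$,
\[
\Big\|Z(\varepsilon)-\E(Z(\varepsilon)|\F_0)-\int_0^\varepsilon\psi(\varepsilon-s)dM(s)\Big\|_2=o(\kappa(\varepsilon)).
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:gauss}
The process $M$ need not be Gaussian. The basic example, however, is a noise whose coordinates are independent copies of a nonzero, centered, purely nondeterministic Gaussian process, such as an fBm of any Hurst index. Indeed, the stationary process $O$ used in Proposition \ref{prop:sol} generates $(\F_t)$. By Karhunen's theorem \cite{Karhunen50}, it is a causal moving average $\int_{-\infty}^t\psi_0(t-s)dM(s)$ of a Brownian motion whose increments generate the same filtration. So (2) and (3) hold with $\psi=\psi_0+\int_0^\cdot\psi_0$ and no remainder.

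For (1), a continuous linear form on $\Omega$ is given by a finite vector measure on $\R\setminus\{0\}$. The spectral density of the noise is positive almost everywhere. So if the form has variance $0$, the Fourier transform of the measure is constant, and the measure is $0$.
\end{remark}

The \emph{residual} of a candidate drift $\beta\in\mathcal A$ is
\[
Z^\beta(t):=X(t)-X(0)-\int_0^t\beta(s,X(s))ds.
\]

\begin{theorem}\label{thm:ident}
Let $b$ and $\beta$ be stable drifts, and let $\PP$ satisfy Assumption \ref{ass:noise}. The following are equivalent:
\begin{enumerate}
\item There is a noise $\widetilde\PP$ such that $(\beta,\widetilde\PP)$ and $(b,\PP)$ give the same law to the solution.
\item Under $\PP$, the residual $Z^\beta$ has stationary increments.
\item $b-\beta\in\mathcal K_b$.
\end{enumerate}
In particular, if $\Pi_b=0$, then (1) holds if and only if $b-\beta$ is constant.
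\end{theorem}

\begin{proof}
Set $\delta:=b-\beta$, $v_g(s):=\delta(g+s,X^g(s))$ and $\Psi_g:=Z+\int_0^\cdot v_g(s)ds$. By \eqref{eq:prim}, $\Psi_g$ is a square integrable $\Omega$-valued random variable. Moreover,
\begin{equation}\label{eq:conj}
\Psi_0=Z^\beta\quad\textrm{and}\quad\Psi_\tau=\theta_\tau\circ\Psi_0\circ\theta_{-\tau}\ ;\ \forall\tau\in\R.
\end{equation}
Let $\widetilde X^g$ be the solution map of the drift $\beta$. The path $X^g$ has polynomial growth and solves $dx=\beta(g+t,x)dt+d\Psi_g$. So
\begin{equation}\label{eq:same}
X^g=\widetilde X^g(\cdot,\Psi_g).
\end{equation}
If (3) holds, then $\Psi_\tau=\Psi_0$, so $\Psi_0$ commutes with $\theta$. Its law is a noise, because a factor of a weakly mixing system is weakly mixing, and \eqref{eq:same} gives (1). If (1) holds, then $Z^\beta$ has the law $\widetilde\PP$, which gives (2). It remains to prove, in three steps, that (2) implies (3).

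\medskip\noindent
\emph{Step 1. An automorphism which preserves the filtration.} By (2) and \eqref{eq:conj}, all the $\Psi_\tau$, $\tau\in\R$, have the same law $\widetilde\PP$. By \eqref{eq:same},
\[
Z=\Psi_\tau-\int_0^\cdot\delta(\tau+s,\widetilde X^\tau(s,\Psi_\tau))ds.
\]
So $\Psi_\tau$ is an isomorphism from $(\Omega,\PP)$ onto $(\Omega,\widetilde\PP)$, up to null sets. Since $X^\tau$ and $\widetilde X^\tau$ are nonanticipative, the increments of $\Psi_\tau$ before time $t$ generate exactly $\F_t$. Fix $\tau$ and set $S:=\Psi_\tau^{-1}\circ\Psi_0$. Composition with $S$ is a unitary operator of $\LL^2$ which maps each $\LL^2(\F_t)$ onto itself. Hence it commutes with $\E(\cdot|\F_t)$. The identity $\Psi_\tau\circ S=\Psi_0$ reads
\begin{equation}\label{eq:ZS}
Z\circ S-Z=\int_0^\cdot(v_0(s)-v_\tau(s)\circ S)ds.
\end{equation}

\noindent
\emph{Step 2. Prediction errors.} Consider the seminorm $\rho_t(Y):=\|Y-\E(Y|\F_t)\|_2$, which is the distance from $Y$ to $\LL^2(\F_t)$. It satisfies $\rho_t(Y\circ S)=\rho_t(Y)$, and $\rho_t(\varphi(Y))\le\mathrm{Lip}(\varphi)\rho_t(Y)$ for every Lipschitz function $\varphi$. For $0\le s\le\varepsilon$ and small $\varepsilon$, the equation and Assumption \ref{ass:noise}.(3) give
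\[
\rho_t(X^g(t+s))\le C\kappa(\varepsilon)+C\int_0^s\rho_t(X^g(t+r))dr.
\]
By Gronwall's lemma, $\rho_t(v_g(t+s))\le C\kappa(\varepsilon)$, uniformly in $g$ and $t$. By \eqref{eq:ZS},
\begin{equation}\label{eq:gain}
\rho_t\big((Z\circ S-Z)(t,t+\varepsilon)\big)\le C\varepsilon\kappa(\varepsilon).
\end{equation}

\noindent
\emph{Step 3. The automorphism fixes the innovations.} By Step 1, $N:=M\circ S-M$ has martingale increments for $(\F_t)$. So there is a measure $\mu$ on $\R$ such that $\E(|N(s,t)|^2)=\mu(]s,t])\le C(t-s)$. Shift Assumption \ref{ass:noise}.(3) to time $t$, compose it with $S$, and subtract the two estimates. Together with \eqref{eq:gain}, this gives
\[
\int_t^{t+\varepsilon}\psi(t+\varepsilon-s)^2\mu(ds)=\Big\|\int_t^{t+\varepsilon}\psi(t+\varepsilon-s)dN(s)\Big\|_2^2=o(\kappa(\varepsilon)^2),
\]
uniformly in $t$. Integrating over $t\in[-R-\varepsilon,R]$, we get $\kappa(\varepsilon)^2\mu([-R,R])=o(\kappa(\varepsilon)^2)$ for every $R>0$. So $\mu=0$ and $M\circ S=M$.

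Since $M$ generates the $\sigma$-algebra, $S$ is the identity almost surely. By \eqref{eq:ZS}, $\delta(\tau,\xi(\tau,\omega))=\delta(0,\xi(0,\omega))$ for almost every $\omega$. By continuity and Assumption \ref{ass:noise}.(1), this holds for all $\omega\in\Omega$, and then for all $\tau\in G$. So $\delta\in\mathcal K_b$.
\end{proof}

\noindent
\textbf{Practical examples ($d=1$):}
\begin{enumerate}
\item Either $\Pi_b=0$, or $\Pi_b=\mathrm{Id}$ and $b(t,x)=\gamma(x-x_b(t))+x_b'(t)$. This is the dichotomy stated in the introduction.

\item Let $b(t,x)=b_1(x)+P(t)$, where $P$ is a known, nonconstant, almost periodic input. Then $x_b$ is not constant, so the only elements of $\mathcal K_b$ which do not depend on time are the constants. Thus any such input, however small, identifies $b_1$ up to a constant.

\item Consider Equation \eqref{eq:MRF} under the assumptions of \cite{MRF20}, in particular $\sup\partial_2b_0<1$, with $\sigma$ as in Remark \ref{rem:sigma}. After division by $\sigma$, the drift is
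\[
b(t,x)=-\frac{\sigma'(t)}{\sigma(t)}x+\vartheta f(t,x)\quad\textrm{with}\quad f(t,x):=-x+\frac{b_0(t,\sigma(t)x)}{\sigma(t)}.
\]
Then $f\in\mathcal K_b$ if and only if $\sigma$ and $b_0$ do not depend on time. The condition is clearly sufficient. Conversely, $f$ is not constant, so $f\in\mathcal K_b$ forces $\Pi_b=\mathrm{Id}$ and $f(t,x_b(t)+y)=\gamma(y)$. Since $b^\circ$ does not depend on $t$, $\sigma'/\sigma$ is constant, hence zero. Then $x_b'=\vartheta\gamma(0)$ is constant, hence zero, and $f$ does not depend on $t$.
\end{enumerate}

\section{Consistency of an estimator of the drift in Equation \eqref{eq:main}}\label{sec:cons}

Fix a countable, sequentially dense subset $\mathcal D$ of $\mathcal S_0$ which contains $0$. Let $(\lambda_j,\phi_j,h_j)_{j\ge1}$ be an enumeration of $(\Lambda\setminus\{0\})\times\{0,\pi/2\}\times\mathcal D$. Allowing repetitions, we may assume that $|\lambda_j|\ge1/j$, that $\widehat h_j$ is supported in $\{1/j\le|\nu|\le j\}$, and that its derivatives of order at most $6$ are bounded by $j$. Then
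\begin{equation}\label{eq:hj}
|h_j(s)|+|h_j'(s)|\le Cj^C(1+|s|)^{-6}.
\end{equation}
Let $U$ be a continuous process such that $\|U(s,t)\|_2\le C(1+|t-s|)$. Integrating by parts on $]-\infty,0]$ and on $[T,\infty[$, we obtain the following bound on the boundary effects:
\begin{equation}\label{eq:edge}
\int_0^T\Big\|U[h_j^t]-\int_0^Th_j(s-t)^*dU(s)\Big\|_2dt\le Cj^C.
\end{equation}
For $\beta\in\mathcal A$, consider the statistics
\begin{equation}\label{eq:moments}
m_{T,j}(\beta):=\frac1T\int_0^T\cos\Big(\lambda_jt+\phi_j+\int_0^Th_j(s-t)^*dZ^\beta(s)\Big)dt.
\end{equation}
They depend only on $X_{|[0,T]}$. Let $\mathcal B$ be a set of stable drifts which is compact for the norm $\|\beta\|_{\mathcal B}:=\sup_{g,x}|\beta(g,x)|/(1+|x|^2)$. The estimator $\widetilde b_T$ is any measurable minimizer over $\mathcal B$ of
\[
\mathcal C_T(\beta):=\sum_{j\ge1}2^{-j}m_{T,j}(\beta)^2.
\]

\begin{theorem}\label{thm:cons}
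For every noise and every $b\in\mathcal B$, the distance from $\widetilde b_T$ to
\[
\mathcal B_0:=\{\beta\in\mathcal B:Z^\beta\textrm{ has stationary increments}\}
\]
tends to $0$ in probability. Under Assumption \ref{ass:noise}, $\mathcal B_0=\mathcal B\cap(b+\mathcal K_b)$.
\end{theorem}

\begin{proof}
Fix $\beta$, and let $\Psi_g$ be as in the proof of Theorem \ref{thm:ident}. Then $Z^\beta[h^t]=\Psi_t[h]\circ\theta_t$, and $g\mapsto\Psi_g[h]$ is continuous in $\LL^1$. By \eqref{eq:edge} and Lemma \ref{lem:mean},
\[
m_{T,j}(\beta)\xrightarrow[T\to\infty]{\LL^1}m_j(\beta):=\mathrm{Re}\Big(e^{i\phi_j}\int_Ge_{\lambda_j}(g)\E(e^{i\Psi_g[h_j]})dg\Big).
\]
Moreover, $|m_{T,j}|\le1$ and
\[
|m_{T,j}(\beta_1)-m_{T,j}(\beta_2)|\le Cj^C\|\beta_1-\beta_2\|_{\mathcal B}\,\frac1T\int_0^T(1+|X(s)|^2)ds,
\]
where the last factor is bounded in $\LL^1$. So $\mathcal C_T$ converges in probability, uniformly on $\mathcal B$, to the continuous function $\mathcal C:=\sum_j2^{-j}m_j^2$. Since $b\in\mathcal B_0$, it suffices to show that $\mathcal B_0$ is the zero set of $\mathcal C$.

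By uniqueness of Fourier coefficients on $G$, $\mathcal C(\beta)=0$ if and only if $\E(\exp(iZ^\beta[h^t]))$ does not depend on $t$ for every $h\in\mathcal D$, or equivalently for every $h\in\mathcal S_0$. This is true when $\beta\in\mathcal B_0$. Conversely, assume it. Since
\[
Z^\beta(s)=O(s)-O(0)+\int_0^s(O(r)+v_0(r))dr,
\]
Lemma \ref{lem:mean} shows that $Z^\beta(s)/s$ converges in $\LL^1$ to a constant. By Lemma \ref{lem:low}, $\E(\exp(iZ^\beta[h^t]))$ does not depend on $t$ for any Schwartz function $h$. So $\beta\in\mathcal B_0$. The last assertion follows from Theorem \ref{thm:ident}.
\end{proof}

\section{Efficient estimation of a drift parameter in Equation \eqref{eq:main}}\label{sec:eff}

Throughout this section, the drift is $b_\vartheta:=a+f\vartheta$, where $a$ and the $p$ columns of $f$ are known elements of $\mathcal A$, and $\vartheta$ belongs to a compact set $\Theta\subset\R^p$. The true parameter is $\vartheta_0$, and $b:=b_{\vartheta_0}$.

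\begin{assumption}\label{ass:eff}
The four following conditions hold:
\begin{enumerate}
\item The drifts $b_\vartheta$, $\vartheta\in\Theta$, are stable with common constants, and $\vartheta_0$ is an interior point of $\Theta$.
\item For $\varphi\in\{a,f\}$, $|\varphi(g+t,x)-\varphi(g,x)|\le C|t|(1+|x|)$ for all $g\in G$, $t\in\R$, $x\in\R^d$.
\item For every $c\in\R^p\setminus\{0\}$, $fc\notin\mathcal K_b$.
\item The true noise $\PP$ is the law of a nonzero multiple of a $d$-dimensional fBm of index $H\in\,]0,1[$. If $H<1/2$, then $\Lambda$ is cyclic.
\end{enumerate}
\end{assumption}

By Theorem \ref{thm:ident}, Condition (3) is exactly the identifiability of $\vartheta_0$. Condition (4) is not used to construct the estimator.

\subsection{The efficient information}

Set $\alpha:=H-1/2$. For some $\varsigma>0$, the Mandelbrot--Van Ness representation reads
\begin{equation}\label{eq:MvN}
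Z(t)=\frac{\varsigma}{\Gamma(\alpha+1)}\int_\R\big((t-s)_+^\alpha-(-s)_+^\alpha\big)dW(s).
\end{equation}
Here $W$ is a standard Brownian motion whose increments generate $(\F_t)$, and $W(s,t)=W(t-s)\circ\theta_s$ (see Hairer \cite[Section 3]{Hairer05}). For $h\in\mathcal S_0$, $Z[h]=W[Kh]$, where $K$ is the Fourier multiplier $\varsigma(-i\nu)^{-\alpha}$. It is a homeomorphism of $\mathcal S_0$, and \eqref{eq:hj} and \eqref{eq:edge} also hold with $Kh_j$ in place of $h_j$.

\begin{lemma}\label{lem:cov}
Let $\Phi_1,\Phi_2:\Omega\to\R$ satisfy
\[
|\Phi_i(\omega)-\Phi_i(\widetilde\omega)|\le A(1+\|\omega\|_\Omega+\|\widetilde\omega\|_\Omega)\|\omega-\widetilde\omega\|_\Omega.
\]
Then $|\mathrm{cov}(\Phi_1,\Phi_2\circ\theta_t)|\le CA^2(1+|t|)^{H-1}$ for every $t\in\R$.
\end{lemma}

\begin{proof}
The variances are at most $CA^2$, so we may assume that $R:=|t|/2\ge2$. Let $\widetilde Z$ be obtained from \eqref{eq:MvN} by resampling the increments of $W$ outside $[-R,R]$. On $[-R/2,R/2]$, $Z-\widetilde Z$ has a Gaussian derivative, with variance at most $C\int_{R/2}^\infty x^{2\alpha-2}dx=CR^{2H-2}$. By self-similarity, the $\LL^4$ norm of $\sup_{|s|\ge R/2}|Z(s)|/s^2$ is $CR^{H-2}$. With \eqref{eq:prim}, the $\LL^4$ norm of $\|Z-\widetilde Z\|_\Omega$ is therefore at most $CR^{H-1}$.

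So $\Phi_i$ is within $CAR^{H-1}$, in $\LL^2$, of its conditional expectation $\Phi_i^R$ given the increments of $W$ on $[-R,R]$. The variables $\Phi_1^R$ and $\Phi_2^R\circ\theta_t$ are independent, and the result follows.
\end{proof}

A perturbation $Y(t)dt$ of $dZ$ corresponds to the perturbation $\cL Y(t)dt$ of $dW$, where $\varsigma\cL$ is the causal fractional derivative of order $\alpha$. That is, $\cL Y:=Y/\varsigma$ if $\alpha=0$, and otherwise
\[
\cL Y(t):=\frac1{\varsigma\Gamma(-\alpha)}\int_0^\infty\frac{Y(t-r)-\mathbf 1_{\{\alpha>0\}}Y(t)}{r^{1+\alpha}}dr.
\]
Let $\mathcal Y$ be the space of continuous maps $y:G\times\Omega\to\R^d$ which depend on $\omega$ only through $\omega_{|\R_-}$, are Lipschitz in $\omega$ uniformly in $g$, and satisfy
\begin{equation}\label{eq:Y}
|y(g+t,\theta_t\omega)-y(g,\omega)|\le C\big(|\omega(t)|+|t|(1+\|\omega\|_\Omega)\big)\ ;\ \forall t\in[-1,1].
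\end{equation}
If $H<1/2$, we also require that $\int_G\E(y(g,\cdot))dg=0$. Finally, fix a smooth function $\chi$ equal to $0$ on $]-\infty,-1]$ and to $1$ on $\R_+$.

\begin{lemma}\label{lem:Q}
Let $y\in\mathcal Y$ and $Y(t):=y(t,\theta_t\cdot)$. Then $\cL Y(t)$ exists, as an improper integral in $\LL^2$, and equals $q_y(t)\circ\theta_t$ for a continuous map $q_y:G\to\LL^2(\F_0)$. Moreover:
\begin{enumerate}
\item If $\int_Gy\,dg=0$, then $\int_Gq_y\,dg=0$. If $y$ does not depend on $g$, neither does $q_y$.
\item $\langle Kh,\cL Y\rangle=\langle h,Y\rangle$ for every $h\in\mathcal S_0$.
\item $\cL(\chi Y)(t)-\cL Y(t)$ is bounded in $\LL^2$, and tends to $0$ in $\LL^2$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\alpha=0$ is trivial. Otherwise, define $q_y(g)$ by applying $\cL$ at time $0$ to $s\mapsto y(g+s,\theta_s\cdot)$. This process is bounded and $H$-H\"older in $\LL^2$, uniformly in $g$. If $\alpha>0$, the integral converges absolutely because $\alpha<H$.

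If $\alpha<0$, consider the integral over $[R,R']$, with $1\le R\le R'\le2R$. By Lemma \ref{lem:cov}, its variance is at most $CR^{-2-2\alpha}R^{1+H}=CR^{-H}$. Its mean is $O(R^{-1-\alpha})$, because $r\mapsto\E(y(g-r,\cdot))$ is periodic with mean value $0$. Summing over dyadic $R$ gives the convergence.

In both cases the convergence is uniform in $g$. This proves the continuity of $q_y$, (1) and (3).

For $\alpha>0$, (2) follows from Fubini's theorem, since the adjoint of $\cL$ is the multiplier $\varsigma^{-1}(-i\nu)^\alpha$. For $\alpha<0$, insert the factor $e^{-r/n}$ in the integral which defines $\cL$. By Abel's theorem, the resulting process $\cL_nY$ tends to $\cL Y$ in $\LL^2$, uniformly in time. By Fubini's theorem, $\langle Kh,\cL_nY\rangle=\langle\widetilde h_n,Y\rangle$, where $\widetilde h_n$ has Fourier transform $(1/n-i\nu)^\alpha(-i\nu)^{-\alpha}\widehat h(\nu)$. Since $\widetilde h_n\to h$ in $\mathcal S_0$, (2) follows.
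\end{proof}

Now consider
\[
F(g,\omega):=f(g,\xi(g,\omega)),\quad\overline F(\omega):=\int_GF(g,\omega)dg\quad\textrm{and}\quad F^\sharp:=F-\overline F.
\]
The variable $\overline F$ is the Bohr mean of $\tau\mapsto\mathfrak T_\tau f(\cdot,X)(0)$. It is the part of $f(\cdot,X)$ which a stationary noise can imitate. By Proposition \ref{prop:sol} and Assumption \ref{ass:eff}.(2), $F$ and $\overline F$ are Lipschitz in $\omega$ and satisfy \eqref{eq:Y}. So the columns of $F^\sharp$ belong to $\mathcal Y$. Set $q:=q_{F^\sharp}$, which is a $d\times p$ matrix, $Q(t):=q(t)\circ\theta_t$, and
\[
\Delta_T:=\frac1{\sqrt T}\int_0^TQ(t)^*dW(t),\quad
\I:=\int_G\E(q(g)^*q(g))dg=\sum_{\lambda\in\Lambda\setminus\{0\}}\E(q_\lambda^*q_\lambda).
\]
Here $q_\lambda:=\int_Ge_{-\lambda}(g)q(g)dg$ are the Bohr--Fourier coefficients of $\tau\mapsto\mathfrak T_\tau Q(0)$, and the last equality is Parseval's. By Lemma \ref{lem:mean} and the central limit theorem for continuous martingales, $\E(\Delta_T\Delta_T^*)\to\I$ and $\Delta_T\Rightarrow\mathcal N(0,\I)$.

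\begin{lemma}\label{lem:inv}
Under Assumption \ref{ass:eff}, $\I$ is invertible.
\end{lemma}

\begin{proof}
If $\I c=0$, then $Qc=0$. By Lemma \ref{lem:Q}.(2), $Y(t):=F^\sharp(t,\theta_t\cdot)c$ satisfies $\langle h,Y\rangle=0$ for all $h\in\mathcal S_0$. By Lemma \ref{lem:mean}, Lemma \ref{lem:low} applies to the primitive of $Y$ with $\mu=0$. So the equality extends to all Schwartz functions, and $Y=0$. By continuity and full support, $F^\sharp c=0$ everywhere. Thus $fc\in\mathcal K_b$ and $c=0$.
\end{proof}

\subsection{Local asymptotic normality}

Let $u\in\R^p$, and let $z\in\mathcal Y$ be independent of $g$. For instance, $z$ may be any Lipschitz function of finitely many variables $Z[h]$ with $h\in C_c^\infty(]-\infty,0[)$, centered if $H<1/2$. For $T$ large, let $X_{T,u,z}$ be the solution which corresponds to the parameter and to the driving process
\begin{equation}\label{eq:alt}
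\vartheta_0+\frac u{\sqrt T}\quad\textrm{and}\quad Z+\frac1{\sqrt T}\int_0^\cdot(z-\overline Fu)\circ\theta_s\,ds.
\end{equation}
This process is square integrable by \eqref{eq:prim}, and it is a factor of $Z$. So its law is a noise, in general not a Gaussian one. The directions $z=0$ will turn out to be the least favorable.

We use the following entropy bound (see Lehec \cite[Proposition 1]{Lehec13}). If $U$ is progressively measurable, then the relative entropy of the law of $W+\int U$ with respect to the Wiener measure is at most $\frac12\E\int|U|^2$.

\begin{proposition}\label{prop:LAN}
Under Assumption \ref{ass:eff}, there are probability densities $L_T$ on $(\Omega,\PP)$ such that:
\begin{enumerate}
\item The total variation distance between the laws on $[0,T]$ of $X_{T,u,z}$ under $\PP$ and of $X$ under $L_T\PP$ tends to $0$.
\item $\log L_T=u^*\Delta_T+\Delta_T^z-\frac12(u^*\I u+\|q_z\|_2^2)+o_\PP(1)$, where $(\Delta_T,\Delta_T^z)$ converges in law to $\mathcal N(0,\I)\otimes\mathcal N(0,\|q_z\|_2^2)$.
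\end{enumerate}
\end{proposition}

\begin{proof}
Set $\varepsilon:=T^{-1/2}$, $X_\varepsilon:=X_{T,u,z}$, $y:=F^\sharp u+z$ and $Y(t):=y(t,\theta_t\cdot)$.

\medskip\noindent
\emph{Step 1. Removal of the perturbation in the remote past.} The process $D:=X_\varepsilon-X$ is $C^1$, with
\[
D'(t)=b(t,X_\varepsilon(t))-b(t,X(t))+\varepsilon\big(f(t,X_\varepsilon(t))u+(z-\overline Fu)\circ\theta_t\big).
\]
By Proposition \ref{prop:sol}, $X_\varepsilon$ is bounded in $\LL^2$, uniformly in $T$. So \eqref{eq:stable} gives $\|D(t)\|_2+\|D'(t)\|_2\le C\varepsilon$. The process $\check X:=X+\chi D$ coincides with $X_\varepsilon$ on $\R_+$. By uniqueness, $\check X=X(\cdot,\check Z)$, where
\[
\check Z:=Z+\int_0^\cdot v(s)ds\quad\textrm{and}\quad v:=(\chi D)'+b(\cdot,X)-b(\cdot,\check X).
\]
The process $v$ is adapted, vanishes before $-1$, and satisfies $\|v(t)\|_2\le C\varepsilon$. On $\R_+$,
\[
v=\varepsilon Y+\varepsilon(f(\cdot,X_\varepsilon)-f(\cdot,X))u.
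\]

\noindent
\emph{Step 2. Approximation of $v$ by a feedback.} Set $\check Y(t):=y(t,\theta_t\check Z)$ and $e:=v-\varepsilon\chi\check Y$. By \eqref{eq:prim}, $\|\check Y(t)-Y(t)\|_2\le C\varepsilon$. The processes $X$, $X_\varepsilon$, $\check X$ and $\check Z$ are locally $H$-H\"older in $\LL^2$, uniformly in time and in $T$. With \eqref{eq:Y} and Assumption \ref{ass:eff}.(2), we obtain, for $|t-s|\le1$,
\[
\begin{array}{lll}
\|e(t)\|_2\le C\varepsilon,&\|e(s,t)\|_2\le C|t-s|^H&\textrm{on }\R,\\
\|e(t)\|_2\le C\varepsilon^2,&\|e(s,t)\|_2\le C\varepsilon|t-s|^H&\textrm{on }\R_+.
\end{array}
\]
Also, $e$ vanishes before $-1$. Let us deduce that
\begin{equation}\label{eq:Le}
\E\int_{-1}^T|\cL e(t)|^2dt\xrightarrow[T\to\infty]{}0.
\end{equation}
If $\alpha\le0$, Young's convolution inequality bounds this quantity by $CT^{-2\alpha}(\varepsilon^2+T\varepsilon^4)\le CT^{-2H}$. If $\alpha>0$, then $\int_0^\infty(\varepsilon\wedge r^H)r^{-1-\alpha}dr=C\varepsilon^{1/(2H)}$. So $\|\cL e(t)\|_2$ is at most $C\varepsilon^{1/(2H)}$ for $t\le1$, and at most $C\varepsilon(\varepsilon^{1/(2H)}+t^{-1-\alpha})$ for $t\ge1$. The quantity in \eqref{eq:Le} is then at most $C\varepsilon^{1/H}$.

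\medskip\noindent
\emph{Step 3. Entropy.} The fractional integral of order $1+\alpha$ of $\varsigma\cL v$ is $\int_{-1}^\cdot v$. So $\check Z$ is obtained from \eqref{eq:MvN} by replacing $dW$ with $d\check W:=dW+\cL v\,dt$. Let $\check\PP$ be the law of $\check Z$ on $\F_T$. The entropy bound, applied conditionally on $\F_{-1}$, gives $\mathrm{Ent}(\check\PP|\PP)\le\frac12\E\int_{-1}^T|\cL v|^2<\infty$. In particular $\check\PP\ll\PP$, so $\F_T$-measurable stochastic integrals can be composed with $\check Z$. Set $V:=\varepsilon\cL(\chi Y)$, $\check V:=V\circ\check Z=\varepsilon\cL(\chi\check Y)$, and
\[
\mathcal E_T:=\exp\Big(\int_{-1}^TV^*dW-\frac12\int_{-1}^T|V|^2dt\Big),\quad L_T:=\frac{\mathcal E_T}{\E(\mathcal E_T)}.
\]
Since $\E(\log\mathcal E_T\circ\check Z)=\E\int_{-1}^T(\check V^*\cL v-\frac12|\check V|^2)dt$,
\[
\mathrm{Ent}(\check\PP|L_T\PP)-\log\E(\mathcal E_T)
=\mathrm{Ent}(\check\PP|\PP)-\E(\log\mathcal E_T\circ\check Z)
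\le\frac12\E\int_{-1}^T|\cL e|^2dt.
\]
Both terms on the left are nonnegative, because $\E(\mathcal E_T)\le1$. By \eqref{eq:Le}, both tend to $0$. Pinsker's inequality gives (1).

\medskip\noindent
\emph{Step 4. Expansion.} Set $\Delta_T^z:=\varepsilon\int_0^T(q_z\circ\theta_t)^*dW(t)$. By Lemma \ref{lem:Q}.(3), $V$ may be replaced in $\log\mathcal E_T$ by $\varepsilon(Q(t)u+q_z\circ\theta_t)\mathbf 1_{\{t\ge0\}}$, up to $o_\PP(1)$. The brackets of $(\Delta_T,\Delta_T^z)$ converge by Lemma \ref{lem:mean}. The limit of the cross bracket is $\int_G\E(q(g)^*q_z)dg$, which is $0$ by Lemma \ref{lem:Q}.(1). The martingale central limit theorem gives (2).
\end{proof}

\subsection{An efficient estimator}

Let $\widetilde\vartheta_T$ minimize $\mathcal C_T(b_\vartheta)$ over $\Theta$. Cut $[0,T]$ into consecutive blocks $I_1,I_2,\dots$ of equal length $\ell=\ell_T$, and choose an integer $k=k_T$, in such a way that
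\[
k\to\infty,\quad\ell\to\infty,\quad\log k=o(\log\ell)\quad\textrm{and}\quad\log\ell=o(\log T).
\]
For $\vartheta\in\R^p$, set $m_T(\vartheta):=(m_{T,j}(b_\vartheta))_{j\le k}$ and $J(\vartheta):=-\partial_\vartheta m_T(\vartheta)$, which is a $k\times p$ matrix. Let $\widehat S_i\in\R^k$ be the integral over $I_i$ of the first $k$ cosines in \eqref{eq:moments}, computed at $\widetilde\vartheta_T$. Define
\[
\widehat\Sigma:=\frac1T\sum_i\widehat S_i\widehat S_i^*,\quad
\widehat w:=\Big(\widehat\Sigma+\frac1k\mathrm{Id}\Big)^{-1}J(\widetilde\vartheta_T),\quad
\widehat\I_T:=\widehat w^*J(\widetilde\vartheta_T),
\]
and
\[
\widehat\vartheta_T:=\widetilde\vartheta_T+\widehat\I_T^{-1}\widehat w^*m_T(\widetilde\vartheta_T),
\]
with $\widehat\vartheta_T:=\widetilde\vartheta_T$ if $\widehat\I_T$ is singular. Neither $H$ nor $\varsigma$ appears in this definition.

The next lemma is the reason for the efficiency of $\widehat\vartheta_T$. It says that our statistics, although they ignore the law of the noise, asymptotically span $\Delta_T$. Set
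\[
\zeta_j(t):=\cos(\lambda_jt+\phi_j+Z[h_j^t])\quad\textrm{and}\quad N_{T,j}:=\frac1{\sqrt T}\int_0^T\zeta_j(t)dt.
\]

\begin{lemma}\label{lem:span}
Under Assumption \ref{ass:eff}, for every $\varepsilon>0$, there are finitely many vectors $w_1,\dots,w_{k_0}\in\R^p$ such that
\[
\limsup_{T\to\infty}\Big\|\Delta_T-\sum_{j\le k_0}w_jN_{T,j}\Big\|_2\le\varepsilon.
\]
\end{lemma}

\begin{proof}
We may assume that $p=1$. We may also use complex coefficients and take real parts at the end. For $\lambda\in\Lambda\setminus\{0\}$ and $\Phi\in\LL^2$, set
\[
N_T(\lambda,\Phi):=\frac1{\sqrt T}\int_0^Te^{i\lambda t}\Phi\circ\theta_t\,dt\quad\textrm{and}\quad|\Phi|_\lambda:=\limsup_{T\to\infty}\|N_T(\lambda,\Phi)\|_2.
\]
Note that $|1|_\lambda=0$. For $h\in K\mathcal D$, $N_T(\lambda,e^{iW[h]})$ is a linear combination of two of the $N_{T,j}$. We reduce the problem to such terms in three steps.

\medskip\noindent
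\emph{Step 1.} Since $\int_Gq\,dg=0$, $q$ is a uniform limit of finite sums of terms $e_\lambda(g)U$, where $\lambda\ne0$ and $U\in\LL^2$ depends only on the increments of $W$ on some interval $[-R,0]$, $R\ge1$. By It\^o's isometry, it suffices to approximate $T^{-1/2}\int_0^Te^{i\lambda t}(U\circ\theta_t)\cdot dW(t)$. Take $\Phi:=U\cdot W(\eta)/\eta$ with $0<\eta<1$. By the stochastic Fubini theorem, the $\LL^2$ distance between this integral and $N_T(\lambda,\Phi)$ is at most
\[
\sup_{0\le r\le\eta}\|e^{-i\lambda r}U\circ\theta_{-r}-U\|_2+o(1)\quad\textrm{as }T\to\infty.
\]
The supremum tends to $0$ with $\eta$.

\medskip\noindent
\emph{Step 2.} The variable $\Phi$ belongs to the $\LL^2$ space generated by the increments of $W$ on $[-R,R]$. On this space, $|\cdot|_\lambda^2\le4R\|\cdot\|_2^2$, because translates at distance at least $2R$ are independent. Moreover, the variables $e^{iW[h]}$, $h\in C_c^\infty(]-R,R[)$, span a dense subspace. So it suffices to approximate such a variable for $|\cdot|_\lambda$.

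\medskip\noindent
\emph{Step 3.} For Schwartz functions $h$ and $l$, a Gaussian computation shows that the inner product of $N_T(\lambda,e^{iW[h]})$ and $N_T(\lambda,e^{iW[l]})$ tends to
\[
\mathcal G(h,l):=e^{-(\langle h,h\rangle+\langle l,l\rangle)/2}\int_\R e^{i\lambda t}\big(e^{\langle h^t,l\rangle}-1\big)dt.
\]
Since $\lambda\ne0$, by approximating $h_{(n)}$ in $\mathcal S_0$ we find $l_n\in K\mathcal D$ such that $\widehat l_n$ is uniformly bounded, $\widehat l_n\to\widehat h$ in $L^2(\R)$, and $\widehat l_n(\pm\lambda)\to\widehat h(\pm\lambda)$. Then the functions $t\mapsto\langle l_n^t,l_n\rangle$ and $t\mapsto\langle h^t,l_n\rangle$ converge to $t\mapsto\langle h^t,h\rangle$, uniformly and in $L^2(\R)$, and their Fourier transforms converge at $-\lambda$.

Write $e^x-1=x+(e^x-1-x)$ in the definition of $\mathcal G$. The contribution of the first term converges by the last property. The contribution of the second term converges by the two others, since this term has a derivative $O(|x|)$ on bounded sets. So $\mathcal G(l_n,l_n)$ and $\mathcal G(h,l_n)$ tend to $\mathcal G(h,h)$. This means that $|e^{iW[l_n]}-e^{iW[h]}|_\lambda\to0$.
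\end{proof}

A \emph{loss function} is here a bounded continuous map $\mathfrak l:\R^p\to\R_+$ with convex and symmetric sublevel sets.

\begin{theorem}\label{thm:eff}
Under Assumption \ref{ass:eff}:
\begin{enumerate}
\item $\widehat\I_T\to\I$ in probability, and
\[
\sqrt T(\widehat\vartheta_T-\vartheta_0)=\I^{-1}\Delta_T+o_\PP(1)\Longrightarrow\mathcal N(0,\I^{-1}).
\]
\item Under each of the local alternatives \eqref{eq:alt},
\[
\sqrt T\big(\widehat\vartheta_T(X_{T,u,z})-\vartheta_0\big)-u\Longrightarrow\mathcal N(0,\I^{-1}).
\]
\item For all estimators $\vartheta_T^\dagger$ based on the path on $[0,T]$, and every loss function $\mathfrak l$,
\[
\sup_{\mathcal U}\,\liminf_{T\to\infty}\,\max_{u\in\mathcal U}\,
\E\Big(\mathfrak l\big(\sqrt T(\vartheta_T^\dagger(X_{T,u,0})-\vartheta_0)-u\big)\Big)\ge\int\mathfrak l\,d\mathcal N(0,\I^{-1}),
\]
where $\mathcal U$ ranges over the finite subsets of $\R^p$. Equality holds for $\widehat\vartheta_T$.
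\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $T\ge1$, and set $N_T:=(N_{T,j})_{j\le k}$, $\Sigma_T:=\E(N_TN_T^*)$ and $J_T:=\E(N_T\Delta_T^*)$. A quantity is called \emph{negligible} if it is $o_\PP(k^{-n})$ for every $n$. By the choice of $k$ and $\ell$, this is the case for $O_\PP(k^C/\ell)$, and for $O_\PP((k\ell)^CT^{-c})$ with $c>0$. The first five steps prove (1).

\medskip\noindent
\emph{Step 1. The statistics at the true parameter.} The cosine is $1$-Lipschitz, so the Gaussian covariance inequality and \eqref{eq:hj} give
\begin{equation}\label{eq:covzeta}
|\mathrm{cov}(\zeta_j(t),\zeta_{j'}(s))|\le|\langle(Kh_j)^t,(Kh_{j'})^s\rangle|\le C(jj')^C(1+|t-s|)^{-6}.
\end{equation}
The mean of $\zeta_j$ is a sinusoid of frequency $\lambda_j$, so its integral over any interval is bounded by $2j$. With \eqref{eq:edge}, we obtain
\begin{equation}\label{eq:N}
\|N_{T,j}\|_2\le Cj^C\quad\textrm{and}\quad\|\sqrt Tm_{T,j}(b)-N_{T,j}\|_2\le Cj^CT^{-1/2}.
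\end{equation}
The argument of the cosine in \eqref{eq:moments} is affine in $\vartheta$. Hence
\begin{equation}\label{eq:second}
\E\Big(\sup_{\vartheta\in\R^p}|\partial_\vartheta^2m_{T,j}(b_\vartheta)|\Big)\le Cj^C.
\end{equation}

\noindent
\emph{Step 2. The Jacobian is a covariance with $\Delta_T$.} Let $J_j$ be the $j$-th row of $J$. Let us show that
\begin{equation}\label{eq:J}
\|J_j(\vartheta_0)-\E(N_{T,j}\Delta_T^*)\|_1\le Cj^CT^{(H-1)/2}.
\end{equation}
Set $\zeta_j^\dagger(t):=-\sin(\lambda_jt+\phi_j+Z[h_j^t])$. By \eqref{eq:edge}, up to $O(j^C/T)$ in $\LL^1$, $J_j(\vartheta_0)$ equals
\[
\frac1T\int_0^T\zeta_j^\dagger(t)\langle h_j^t,f(\cdot,X)\rangle dt.
\]
As a function of $\theta_t\omega$, the integrand satisfies the assumption of Lemma \ref{lem:cov} with $A=Cj^C$. So this average has variance at most $Cj^CT^{H-1}$.

To compute its mean, write $f(s,X(s))=\overline F\circ\theta_s+F^\sharp(s,\theta_s\cdot)$. By stationarity, the first term contributes the average of a sinusoid of frequency $\lambda_j$, which is $O(j^C/T)$. By Lemma \ref{lem:Q}.(2), the second term gives $\langle(Kh_j)^t,Q\rangle$. By \eqref{eq:edge}, this integral can be restricted to $[0,T]$ at the cost $O(j^C/T)$. Finally, the Malliavin derivative of $\zeta_j(t)$ with respect to $W$ is $\zeta_j^\dagger(t)(Kh_j)^t$. Its duality with It\^o's integral (see Nualart \cite[Section 1.3]{Nualart06}) gives
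\[
\E\Big(\zeta_j^\dagger(t)\int_0^TKh_j(s-t)^*Q(s)ds\Big)=\sqrt T\,\E(\zeta_j(t)\Delta_T^*).
\]
Averaging over $t$ proves \eqref{eq:J}.

\medskip\noindent
\emph{Step 3. Rate of the preliminary estimator.} By Theorem \ref{thm:cons}, Remark \ref{rem:gauss} and Assumption \ref{ass:eff}.(3), $\widetilde\vartheta_T$ is consistent. By \eqref{eq:N}, $\mathcal C_T(b_{\widetilde\vartheta_T})\le\mathcal C_T(b)=O_\PP(1/T)$. Take $w_1,\dots,w_{k_0}$ as in Lemma \ref{lem:span}. By Taylor's formula and \eqref{eq:second},
\[
\Big(\sum_{j\le k_0}w_jJ_j(\vartheta_0)+o_\PP(1)\Big)(\widetilde\vartheta_T-\vartheta_0)=O_\PP(T^{-1/2}).
\]
By \eqref{eq:J}, the matrix on the left is within $C\varepsilon+o_\PP(1)$ of $\I$, which is invertible by Lemma \ref{lem:inv}. Choosing $\varepsilon$ small, we get $\widetilde\vartheta_T-\vartheta_0=O_\PP(T^{-1/2})$. By \eqref{eq:second} and \eqref{eq:J}, $J(\widetilde\vartheta_T)-J_T$ is then negligible.

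\medskip\noindent
\emph{Step 4. The matrix $\widehat\Sigma-\Sigma_T$ is negligible.} Set $S_i:=(\int_{I_i}\zeta_j)_{j\le k}$ and $\Sigma':=T^{-1}\sum_iS_iS_i^*$. The coordinates of $S_i$ and $\widehat S_i$ are bounded by $\ell$. By \eqref{eq:edge} and Step 3, $\sum_i|\widehat S_i-S_i|=O_\PP(k^C\sqrt T)$. So $\widehat\Sigma-\Sigma'$ is negligible.

Each entry of $S_iS_i^*$ is a function of $\theta_{(i-1)\ell}\omega$ with Lipschitz constant $C(k\ell)^C$. By Lemma \ref{lem:cov}, the entries of $\Sigma'$ have variance at most $C(k\ell)^CT^{H-1}$. So $\Sigma'-\E(\Sigma')$ is negligible.

Finally, $\E(\Sigma')$ and $\Sigma_T$ differ by the products of means and by the covariances between distinct blocks. By Step 1 and \eqref{eq:covzeta}, each of the $T/\ell$ blocks contributes $O(k^C/T)$. So the difference is $O(k^C/\ell)$.

\medskip\noindent
\emph{Step 5. Conclusion of (1).} The matrix $w_T:=(\Sigma_T+k^{-1}\mathrm{Id})^{-1}J_T$ minimizes
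\[
w\longmapsto\|\Delta_T-w^*N_T\|_2^2+k^{-1}\mathrm{tr}(w^*w).
\]
Since $k\to\infty$, Lemma \ref{lem:span} shows that the minimum tends to $0$. Therefore
\[
\|w_T^*N_T-\Delta_T\|_2\to0\quad\textrm{and}\quad w_T^*J_T=\E(w_T^*N_T\Delta_T^*)\to\I.
\]
The two regularized inverses have norm at most $k$, and $|J_T|\le Ck^C$. By Steps 3 and 4, $\widehat w-w_T$ is negligible. Hence $\widehat\I_T\to\I$ in probability and, by \eqref{eq:N},
\[
\sqrt T\,\widehat w^*m_T(\vartheta_0)=\Delta_T+o_\PP(1).
\]
By \eqref{eq:second} and Step 3,
\[
m_T(\widetilde\vartheta_T)=m_T(\vartheta_0)-J(\widetilde\vartheta_T)(\widetilde\vartheta_T-\vartheta_0)+O_\PP(k^C/T).
\]
Inserting this in the definition of $\widehat\vartheta_T$ gives (1).

\medskip\noindent
\emph{Step 6. Proof of (2) and (3).} By Proposition \ref{prop:LAN}.(1), we may replace $X_{T,u,z}$ under $\PP$ with $X$ under $L_T\PP$. By (1) and Proposition \ref{prop:LAN}.(2), the pair $(\sqrt T(\widehat\vartheta_T-\vartheta_0),\log L_T)$ is asymptotically Gaussian under $\PP$, with cross covariance $u$. Le Cam's third lemma gives (2).

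For $z=0$, the family $(L_T\PP)_{u\in\R^p}$ is locally asymptotically normal with information $\I$. The H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW96} states that in such a family, the local minimax risk of any estimator of $u$ is at least $\int\mathfrak l\,d\mathcal N(0,\I^{-1})$. This is the inequality in (3). The equality follows from (2).
\end{proof}

\noindent
\textbf{Practical examples:}
\begin{enumerate}
\item For $b_\vartheta(t,x)=-\vartheta x+A\cos(\lambda t)$, with $A\ne0$ and $\vartheta,\lambda>0$, we have $F^\sharp=-x_b$. For every $H\in\,]0,1[$,
\[
\I=\frac{A^2\lambda^{2H-1}}{2\varsigma^2(\vartheta_0^2+\lambda^2)}.
\]
\item Theorem \ref{thm:eff} applies to every nonautonomous instance of Equation \eqref{eq:MRF} considered in Section \ref{sec:ident}, with $\Theta$ a compact interval of $]0,\infty[$ around $\vartheta_0$, as soon as $\sigma'$ is Lipschitz and $b_0$ satisfies Assumption \ref{ass:eff}.(2). This includes the four examples of \cite[Section 4]{MRF20}, such as
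\[
b_0(t,x)=\frac14(\sin t+\cos(\sqrt2\,t))\arctan x.
\]
In these examples $b_0$ is odd in $x$, so $X$ is centered and its mean response to the forcing carries no information. The parameter is nevertheless estimated at the rate $\sqrt T$, and $\widehat\I_T$ provides asymptotic confidence intervals, without any use of the law of the noise.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ABP26} P. R. Alonso-Martin, H. Boedihardjo and A. Papavasiliou. Statistical inference for fractional diffusions. arXiv:2604.03722, 2026.
\bibitem{Brown83} B. W. Brown. The identification problem in systems nonlinear in the variables. \emph{Econometrica} 51, 1983.
\bibitem{BW02} D. J. Brown and M. H. Wegkamp. Weighted minimum mean-square distance from independence estimation. \emph{Econometrica} 70, 2002.
\bibitem{CF00} M. Carrasco and J.-P. Florens. Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 2000.
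\bibitem{DT95} G. Da Prato and C. Tudor. Periodic and almost periodic solutions for semilinear stochastic equations. \emph{Stochastic Anal. Appl.} 13, 1995.
\bibitem{DG94} A. V. Dandawat\'e and G. B. Giannakis. Statistical tests for presence of cyclostationarity. \emph{IEEE Trans. Signal Process.} 42, 1994.
\bibitem{DFW17} H. Dehling, B. Franke and J. H. C. Woerner. Estimating drift parameters in a fractional Ornstein Uhlenbeck process with periodic mean. \emph{Stat. Inference Stoch. Process.} 20, 2017.
\bibitem{DRLW26} C. Dieball, L. Rydin Gorj\~ao, K. Lehnertz and D. Witthaut. Uncovering nonlinear dynamics hidden by correlated noise. arXiv:2611.41547, 2026.
\bibitem{FM81} A. Feuerverger and P. McDunnough. On the efficiency of empirical characteristic function procedures. \emph{J. Roy. Statist. Soc. Ser. B} 43, 1981.
\bibitem{Hairer05} M. Hairer. Ergodicity of stochastic differential equations driven by fractional Brownian motion. \emph{Ann. Probab.} 33, 2005.
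\bibitem{Hansen82} L. P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1982.
\bibitem{HNZ19} Y. Hu, D. Nualart and H. Zhou. Drift parameter estimation for nonlinear stochastic differential equations driven by fractional Brownian motion. \emph{Stochastics} 91, 2019.
\bibitem{HM16} A. Hyv\"arinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. \emph{Adv. Neural Inf. Process. Syst.} 29, 2016.
\bibitem{Karhunen50} K. Karhunen. \"Uber die Struktur station\"arer zuf\"alliger Funktionen. \emph{Ark. Mat.} 1, 1950.
\bibitem{KB02} M. L. Kleptsyna and A. Le Breton. Statistical analysis of the fractional Ornstein--Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.} 5, 2002.
\bibitem{Lehec13} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 2013.
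\bibitem{LNT19} Y. Liu, E. Nualart and S. Tindel. LAN property for stochastic differential equations with additive fractional noise and continuous time observation. \emph{Stochastic Process. Appl.} 129, 2019.
\bibitem{Marie23} N. Marie. On a computable Skorokhod's integral based estimator of the drift parameter in fractional SDE. arXiv:2301.05341, 2023.
\bibitem{MRF20} N. Marie and P. Raynaud de Fitte. Almost periodic and periodic solutions of differential equations driven by the fractional Brownian motion with statistical application. arXiv:2003.05800, 2020.
\bibitem{Matzkin08} R. L. Matzkin. Identification in nonparametric simultaneous equations models. \emph{Econometrica} 76, 2008.
\bibitem{MST99} Y. Meyer, F. Sellan and M. S. Taqqu. Wavelets, generalized white noise and fractional integration: the synthesis of fractional Brownian motion. \emph{J. Fourier Anal. Appl.} 5, 1999.
\bibitem{Nualart06} D. Nualart. \emph{The Malliavin Calculus and Related Topics.} 2nd edition, Springer, 2006.
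\bibitem{PS12} R. Pintelon and J. Schoukens. \emph{System Identification: A Frequency Domain Approach.} 2nd edition, Wiley, 2012.
\bibitem{RF20} P. Raynaud de Fitte. Almost periodicity and periodicity for nonautonomous random dynamical systems. arXiv:2001.07502, 2020.
\bibitem{TV07} C. A. Tudor and F. Viens. Statistical aspects of the fractional stochastic calculus. \emph{Ann. Statist.} 35, 2007.
\bibitem{VW96} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes.} Springer, 1996.
\bibitem{ZZ19} W. Zhang and Z.-H. Zheng. Random almost periodic solutions of random dynamical systems. arXiv:1909.01586, 2019.
\end{thebibliography}
\end{document}
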